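# The sharp logarithmic rate of Haugazeau-like averaged alternating reflections for linearly regular convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HAAR method of Bauschke, Combettes, and Luke converges strongly to the projection of a point onto the intersection of two closed convex sets. We show that, for boundedly linearly regular sets, the smallest of its first $N$ errors has worst-case order exactly $1/\sqrt{\ln N}$. Moreover, a nonincreasing positive sequence $(\varepsilon_n)$ minorizes the errors for some such pair if and only if $\sum\varepsilon_n^2/(n+1)<+\infty$, and no rate for the last iterate holds for all such pairs. The lower bounds are attained in $\mathbb R^3$ by a ray contained in a cone.

*Keywords:* Best approximation problem; Douglas–Rachford operator; Haugazeau's method; Linear regularity; Rate of convergence

## 1. Introduction

Our standing assumptions are that $X$ is a real Hilbert space with inner product $\langle\cdot\mid\cdot\rangle$, and that

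$$A,B\subset X\text{ are closed and convex},\qquad C=A\cap B\ne\varnothing,\qquad x\in X,\qquad c=P_Cx. \tag{1}$$

Here $P_S$, $R_S=2P_S-I$, $d_S$, and $N_S$ denote the projector, reflector, distance function, and normal cone operator of a set $S$. Put $H(y,z)=\{w\in X\mid\langle w-z\mid y-z\rangle\le0\}$ and

$$T=\tfrac12R_AR_B+\tfrac12I,\qquad F=I-T=P_B-P_AR_B,\qquad K=N_{B-A}(0). \tag{2}$$

Let $(\mu_n)_{n\in\mathbb N}$ lie in $]0,1]$, with $\mu=\inf_n\mu_n>0$. The associated *HAAR sequence* (Haugazeau-like averaged alternating reflections) is given by $y_0=x$ and

$$y_{n+1}=P_{H(x,y_n)\cap H_n}\,x,\qquad\text{where}\quad H_n=H(y_n,\,y_n-\mu_nFy_n). \tag{3}$$

**Fact 1.1** (Bauschke, Combettes, and Luke). *The operator $T$ is firmly nonexpansive and $\operatorname{Fix}T=C+K$. Every HAAR sequence converges strongly to $P_{C+K}x$, and $P_BP_{C+K}x=c$.*

**Proof.** See [3, Fact 1.1, Corollary 2.9, and Theorem 3.3]. □

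Thus the *shadows* $P_By_n$ converge strongly to $c$. We ask how far this conclusion can be strengthened, in terms of

$$\Delta_n=\|P_By_n-c\|\qquad\text{and}\qquad\Delta^*(N)=\min_{0\le n\le N}\Delta_n\quad(N\in\mathbb R_+). \tag{4}$$

The usual hypothesis for a rate is *bounded linear regularity*: on each bounded set, $d_C\le\kappa\max\{d_A,d_B\}$ for some $\kappa$. For linearly regular sets, Pang [11, Theorem 4.8] proved that the error of Haugazeau's original method [7] is $O(n^{-1/2})$. His examples [11, Section 7] give a lower bound of order $1/n$ in the regular case, and slower convergence when regularity fails. Barros, Guigues, Behling, and Santos [1] obtained the rate $O(n^{-1/2})$ under bounded linear regularity in $\mathbb R^m$ for Halpern's iteration, driven by projection-type operators with fixed point set $C$. An error bound for $T$ itself is known when $\dim X<+\infty$ and $\operatorname{ri}A\cap\operatorname{ri}B\neq\varnothing$ [4, Theorem 4.4]. For cones, one follows from regularity of both the pair and its dual [12]. We know of no earlier rate for HAAR under regularity of the sets alone.

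HAAR stops after two steps in the example of [3, Remark 3.4(i)], where Dykstra's algorithm needs infinitely many. Nonetheless, its worst case is exponentially slower than that of the methods just mentioned. For $\kappa$, $\mu$, and $\|x-c\|$ fixed, the worst-case number of iterations before some shadow is within $\varepsilon$ of $c$ is

$$\exp\big(\Theta(\varepsilon^{-2})\big)$$

(Theorems 4.1 and 4.2). The lower bound holds even when $A\subset B$, in which case the single projection $P_Ax$ solves the problem. We also determine all nonincreasing minorants of the errors (Corollary 4.3). For the exponential cone and one of its extreme rays, the error has exact order $1/\ln n$ (Example 4.4). Logarithmic error bounds and rate estimates involving this cone appear in [9,10], but they concern sets that are not linearly regular. Here the cause is the cone $K$: the iterates must also resolve their component in $K$, and this keeps the shadows away from $c$.

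In Section 2 we compare HAAR with Browder's approximating curve [5] and estimate the shadow of that curve. Such a comparison is classical for Halpern's iteration [6]. Section 3 constructs cones for which the curve is explicit, and Section 4 contains the main results.

## 2. Browder's curve and its shadow

Fix a HAAR sequence and write

$$f_n=Fy_n,\qquad r_n=\|x-y_n\|,\qquad r_\infty=d_{\operatorname{Fix}T}(x),\qquad D=\|x-c\|.$$

Since $c\in\operatorname{Fix}T$, we have $r_\infty\le D$. Firm nonexpansiveness of $T$ means that

$$(\forall y,z\in X)\quad\langle Ty-Tz\mid Fy-Fz\rangle\ge0. \tag{5}$$

The following properties of Haugazeau's scheme are standard; see [2].

**Fact 2.1.** *For every $n\in\mathbb N$:*

(i) $\operatorname{Fix}T\subset\bigcap_{j<n}H_j\subset H(x,y_n)$;

(ii) $\|w-y_n\|^2+r_n^2\le\|x-w\|^2$ *for every* $w\in H(x,y_n)$;

(iii) $r_n^2+\mu^2\|f_n\|^2\le r_{n+1}^2\le r_\infty^2$. *In particular,* $\mu^2\sum_j\|f_j\|^2\le r_\infty^2$.

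**Proof.** We have $H_n=\{w\mid\langle w-y_n\mid f_n\rangle+\mu_n\|f_n\|^2\le0\}$, so (5) gives $\operatorname{Fix}T\subset H_n$. The second inclusion in (i) follows by induction from $H(x,y_n)\cap H_n\subset H(x,y_{n+1})$. Expanding the square gives (ii). For (iii), use (ii) with $w=y_{n+1}\in H_n$, and use it at index $n+1$ with $w=P_{\operatorname{Fix}T}x$. □

For $\tau\ge1$, let $z_\tau$ be the fixed point of the contraction $z\mapsto x/\tau+(1-1/\tau)Tz$. Equivalently, $z_\tau$ is the unique solution of

$$Fz_\tau=(x-Tz_\tau)/\tau. \tag{6}$$

By (5) and (6),

$$\operatorname{Fix}T\subset H(x,Tz_\tau),\qquad\text{and hence}\qquad\|x-Tz_\tau\|\le r_\infty. \tag{7}$$

Subtracting the fixed point equations for $\tau$ and $\tau'$ gives $\|z_\tau-z_{\tau'}\|\le|1-\tau/\tau'|\,r_\infty$. The curve is therefore locally Lipschitz.

**Lemma 2.2.** *Let $\tau\ge1$ and $n\in\mathbb N$, and put $p=Tz_\tau$ and $\rho=\|x-p\|$.*

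(i) *If $r_j\le\rho$ for all $j<n$, then $r_n\le(1+1/\tau)\rho$ and*
$$\|y_n-p\|^2\le\rho^2-r_n^2+\frac{2r_n^2}{\tau+1}.$$

(ii) *If $r_n\le\rho$, then $\rho-r_n\le(\tau+1)\|f_n\|$.*

**Proof.** Put $v=x-p$, $g=v/\tau=Fz_\tau$, and $q=p-g=x-(1+1/\tau)v$. By (5), $\langle y_j-f_j-p\mid f_j-g\rangle\ge0$. This rearranges to the first inequality in

$$\langle q-y_j\mid f_j\rangle+\|f_j\|^2\le\langle p-y_j\mid g\rangle\le-\rho(\rho-r_j)/\tau, \tag{8}$$

and the second is Cauchy–Schwarz. Hence $q\in H_j$ whenever $r_j\le\rho$. Under either hypothesis, Fact 2.1 now yields $q\in H(x,y_n)$, that is,

$$r_n^2\le(1+1/\tau)\langle x-y_n\mid v\rangle.$$

Both claims in (i) follow, because $\|y_n-p\|^2=\rho^2+r_n^2-2\langle x-y_n\mid v\rangle$. For (ii), Fact 2.1(ii) gives $\|q-y_n\|\le(1+1/\tau)\rho$. Insert this in (8) with $j=n$. □

**Corollary 2.3.** *For every $\tau\ge1$ there exists $n\le16\tau^4/\mu^2$ such that $\|y_n-z_\tau\|\le3r_\infty/\sqrt\tau$.*

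**Proof.** By Fact 2.1(iii), some $n\le16\tau^4/\mu^2$ satisfies $\|f_n\|\le r_\infty/(\tau+1)^2$. By Lemma 2.2(ii), this index satisfies $r_n\ge\rho-r_\infty/(\tau+1)$. Now let $n$ be the first index with the latter property. Lemma 2.2(i) applies and gives $\|y_n-p\|^2\le4r_\infty^2/(\tau+1)$. Finally, $\|p-z_\tau\|\le r_\infty/\tau$. □

We shall use regularity only in the following form, with $\kappa\ge1$:

$$(\forall a\in A)\qquad\|a-c\|\le D\quad\Longrightarrow\quad d_C(a)\le\kappa\,d_B(a). \tag{9}$$

Bounded linear regularity implies (9) for some $\kappa$. Nested sets satisfy it with $\kappa=1$.

**Proposition 2.4.** *Suppose that (9) holds. Then*

$$\int_\kappa^{+\infty}\|P_AR_Bz_\tau-c\|^2\,\frac{d\tau}{\tau}\le10D^2. \tag{10}$$

**Proof.** After a translation, $c=0$. Write $\tau=e^t$ and regard

$$z=z_\tau,\quad p=Tz,\quad v=x-p,\quad g=e^{-t}v,\quad b=P_Bz,\quad k=z-b,\quad a=P_AR_Bz$$

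as functions of $t\ge0$. By (2) and (6),

$$g=b-a,\qquad x-v=p=a+k,\qquad k\in N_B(b),\qquad g-k\in N_A(a). \tag{11}$$

Since $\|p\|\le\|z\|\le e^{-t}D+(1-e^{-t})\|p\|$, we have $\|z\|\le D$. Hence $p$, $a$, and $k$ have norm at most $D$. By (7), $\|v\|\le D$ and $\langle p\mid v\rangle\ge0$.

We estimate the three terms in $\|a\|^2=\langle a\mid x\rangle-\langle a\mid k\rangle-\langle a\mid v\rangle$. Since $P_Cx=0$, we have $\langle P_Ca\mid x\rangle\le0$, and so

$$\langle a\mid x\rangle\le D\,d_C(a)\le\kappa D\|g\|\le\kappa D^2e^{-t}.$$

Since $0\in B$, we have $\langle b\mid k\rangle\ge0$, and so $-\langle a\mid k\rangle\le\langle g\mid k\rangle\le D^2e^{-t}$. Lastly, $-\langle a\mid v\rangle=\langle k-p\mid v\rangle\le\langle k\mid v\rangle$. Altogether,

$$\|a\|^2\le(\kappa+1)D^2e^{-t}+\langle k\mid v\rangle. \tag{12}$$

All these functions are locally Lipschitz with values in a Hilbert space, hence differentiable almost everywhere. Let $t>0$ be a common point of differentiability. By (11), the functions $t'\mapsto\langle k(t)\mid b(t')\rangle$ and $t'\mapsto\langle g(t)-k(t)\mid a(t')\rangle$ are maximal at $t'=t$. Thus $\langle k\mid\dot b\rangle=\langle g-k\mid\dot a\rangle=0$, and adding these gives $\langle k\mid\dot g\rangle+\langle g\mid\dot a\rangle=0$. Since $\dot g=e^{-t}(\dot v-v)$, $k=p-a$, and $\dot p=-\dot v$, we obtain

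$$\langle k\mid v\rangle=\langle k\mid\dot v\rangle+\langle v\mid\dot a\rangle=\frac{d}{dt}\Big(\langle a\mid v\rangle-\tfrac12\|p\|^2\Big)-2\langle a\mid\dot v\rangle. \tag{13}$$

Furthermore, (5) gives $\langle\dot p\mid\dot g\rangle\ge0$, that is, $\|\dot v\|^2\le\langle v\mid\dot v\rangle$. Therefore

$$-2\langle a\mid\dot v\rangle\le\tfrac12\|a\|^2+2\|\dot v\|^2\le\tfrac12\|a\|^2+\frac{d}{dt}\|v\|^2. \tag{14}$$

Put $\Psi=\langle a\mid v\rangle+\|v\|^2-\frac12\|p\|^2$, so that $-D^2\le\Psi\le2D^2$. By (12)–(14),

$$\tfrac12\|a\|^2\le(\kappa+1)D^2e^{-t}+\dot\Psi\qquad\text{almost everywhere.}$$

Integration over $[\ln\kappa,+\infty[$ yields (10). □

## 3. A ray in a cone

In this section,

$$X=\mathbb R^3,\qquad u=(0,0,1),\qquad A=\mathbb R_+u,\qquad x=(1,-1,0). \tag{15}$$

If $B\supset A$, then $C=A$, $c=0$, and $D=\sqrt2$.

**Definition 3.1.** A *profile* is a function $\delta\colon[t_0,+\infty[\to\,]0,+\infty[$ such that

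$$\ln\delta\text{ is }\tfrac12\text{-Lipschitz},\qquad\int_{t_0}^{+\infty}\delta\le\tfrac13,\qquad e^{-t_0}\le\tfrac1{200}\sqrt{\delta(t_0)}. \tag{16}$$

Given a profile, define the following functions of $t\ge t_0$:

$$\theta=\int_t^{+\infty}\delta,\qquad\sigma=\theta+\delta,\qquad w=(e^{-t},\,\theta e^{-t},\,1),\qquad\nu=(\sigma,\,-1,\,-\delta e^{-t}). \tag{17}$$

A closed convex cone $B$ *has profile* $\delta$ if $w(t)\in B$ and $\nu(t)$ lies in the polar cone $B^\ominus$ for all $t\ge t_0$.

Note that $\langle w\mid\nu\rangle=0$. Since $w(t)\to u$, a cone with a profile contains $A$. From (16) we get $\theta\ge2\delta$, and therefore

$$\theta\le\tfrac13,\qquad\delta\le\tfrac16,\qquad\sigma\le\tfrac12,\qquad\dot\sigma=\dot\delta-\delta\le-\tfrac12\delta\ \text{ a.e.} \tag{18}$$

We also get

$$\chi(t):=e^{-t}/\sqrt{\delta(t)}\le\tfrac1{200}e^{-(t-t_0)/2}. \tag{19}$$

**Lemma 3.2.** *Every profile is the profile of some closed convex cone.*

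**Proof.** Let $B$ be the closed convex cone generated by the vectors $w(t)$. For fixed $t$, the function $t'\mapsto\langle w(t')\mid\nu(t)\rangle$ has derivative $e^{-t'}(\sigma(t')-\sigma(t))$. Since $\sigma$ decreases, this function is maximal at $t'=t$, where it vanishes. Hence $\nu(t)\in B^\ominus$. □

**Lemma 3.3.** *Suppose that $B$ has profile $\delta$. For $t\ge t_0$, put*

$$\alpha=\frac{1-\sigma}{1+\theta\sigma},\quad\beta=\frac{1+\theta}{1+\theta\sigma},\quad s=\sqrt{\alpha\beta\delta},\quad\tau=\frac{\alpha e^t}{s},\quad z=sw+\beta\nu. \tag{20}$$

*Then the following hold.*

(i) $\frac37\delta\le s^2\le\delta$ *and* $\chi\delta\le1/\tau\le2\chi\delta\le\delta/100$.

(ii) $z=z_\tau$, $P_Bz=sw$, *and* $Tz=(\beta\sigma,-\beta,s)$.

(iii) *The function $\rho(t)=\|x-Tz\|$ is continuous and increases strictly to $r_\infty=1$. Moreover,*
$$(\forall h\in[0,1])\qquad\rho(t+h)^2-\rho(t)^2\ge h\,\delta(t)/4. \tag{21}$$

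**Proof.** (i): By (18) and $\theta\le\sigma$, we have $\frac37\le\alpha\beta\le1$ and $1\le\beta/\alpha\le\frac83$. Also, $1/\tau=\chi\delta\sqrt{\beta/\alpha}$.

(ii): The vectors $sw\in B$ and $\beta\nu\in B^\ominus$ are orthogonal, so $P_Bz=sw$ and $R_Bz=sw-\beta\nu$. Thus $P_AR_Bz=(s+\beta\delta e^{-t})u$, which gives

$$Fz=e^{-t}(s,\,s\theta,\,-\beta\delta)\qquad\text{and}\qquad Tz=(\beta\sigma,\,-\beta,\,s).$$

Since $1-\beta\sigma=\alpha$ and $\beta-1=\alpha\theta$, we find $x-Tz=(\alpha,\alpha\theta,-s)=\tau Fz$. This is (6).

(iii): Using $\delta=\sigma-\theta$, we compute

$$\rho^2=\alpha^2(1+\theta^2)+\alpha\beta\delta=\alpha(1-\theta)=1-\frac{\sigma+\theta}{1+\theta\sigma}.$$

Hence $\rho\to1$. By (18), almost everywhere,

$$\frac{d}{dt}\rho^2=\frac{-\dot\sigma(1-\theta^2)+\delta(1-\sigma^2)}{(1+\theta\sigma)^2}\ge\frac{43}{49}\,\delta\ge\frac\delta2.$$

This gives (21), because $\delta\ge\delta(t)/2$ on $[t,t+1]$. As $t\to+\infty$, both $z$ and $Tz$ tend to $(0,-1,0)$. This point therefore lies in $\operatorname{Fix}T$, and $r_\infty\le1$. The reverse inequality follows from (7). □

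**Proposition 3.4.** *Suppose that $B$ has profile $\delta$, let $(y_n)$ be any HAAR sequence, and put $t_n=\min\{t\ge t_0\mid r_n\le\rho(t)\}$. (For $n=0$, this is the left endpoint $t_0$.) Then the following hold.*

(i) *Every $t_n$ is finite, $0\le t_{n+1}-t_n\le1$, $t_n\to+\infty$, and $t_n\le t_0+2\ln(n+1)$.*

(ii) *If $t_n>t_0$, then* $\frac12\sqrt{\delta(t_n)}\le\langle y_n\mid u\rangle\le\Delta_n\le2\sqrt{\delta(t_n)}$.

(iii) *For all $j\le n$, we have* $\Delta_j\ge\|f_j\|\ge\frac1{56}e^{-t_n}\delta(t_n)^{3/2}$.

(iv) $t_n\ge\frac27\ln(n+1)-O(1)$.

**Proof.** (i): Suppose that $t=t_n$ is finite. By Lemma 2.2(i), Lemma 3.3(i), and (21),

$$r_{n+1}^2\le\rho(t)^2+3/\tau(t)\le\rho(t)^2+6\chi(t)\delta(t)\le\rho\big(t+24\chi(t)\big)^2.$$

In view of (19), $t_n\le t_{n+1}\le t_n+e^{-(t_n-t_0)/2}$. The numbers $\omega_n=e^{(t_n-t_0)/2}\ge1$ thus satisfy

$$\omega_{n+1}\le\omega_n\exp\big(1/(2\omega_n)\big)\le\omega_n+1,$$

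so $\omega_n\le n+1$. Finally, $r_n\to1$ by Fact 1.1, which forces $t_n\to+\infty$.

Before turning to (ii) and (iii), write $b_n=P_By_n$ and $k_n=y_n-b_n\in B^\ominus$, so that $\langle k_n\mid u\rangle\le0$. The ray $A\subset\operatorname{Fix}T$ lies in $H(x,y_n)$. Hence $\langle u\mid x-y_n\rangle\le0$, that is, $\langle y_n\mid u\rangle\ge0$. Consequently,

$$\langle b_n\mid u\rangle=\langle y_n\mid u\rangle+|\langle k_n\mid u\rangle|\qquad\text{and}\qquad\langle R_By_n\mid u\rangle\ge0. \tag{22}$$

It follows that $f_n=b_n-\langle b_n-k_n\mid u\rangle u$. So $f_n$ has the same first two coordinates as $b_n$, and its third coordinate is $\langle k_n\mid u\rangle$. By (22),

$$\Delta_n=\|b_n\|\ge\max\{\langle y_n\mid u\rangle,\ \|f_n\|\}. \tag{23}$$

(ii): Evaluate all functions at $t_n$. Since $r_n=\rho$, Lemma 2.2(i) gives $\|y_n-Tz\|^2\le2/\tau\le\delta/50$. Hence

$$\langle y_n\mid u\rangle\ge s-\tfrac17\sqrt\delta\ge\Big(\sqrt{\tfrac37}-\tfrac17\Big)\sqrt\delta\ge\tfrac12\sqrt\delta.$$

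On the other hand, $\|w\|\le1.01$, and so $\Delta_n\le s\|w\|+\|y_n-Tz\|+1/\tau\le2\sqrt\delta$.

(iii): By (21), $\rho(t_n+1)-r_j\ge\delta(t_n)/8$. By Lemma 3.3(i) and (16),

$$\tau(t_n+1)+1\le\frac{2e^{t_n+1}}{\sqrt{\delta(t_n+1)}}\le\frac{7e^{t_n}}{\sqrt{\delta(t_n)}}.$$

Now apply Lemma 2.2(ii) with $\tau=\tau(t_n+1)$, and then (23).

(iv): By (iii) and Fact 2.1(iii), $(n+1)\mu^2e^{-2t_n}\delta(t_n)^3\le56^2$. It remains to use $\delta(t_n)\ge\delta(t_0)e^{-(t_n-t_0)/2}$. □

**Corollary 3.5.** *Put $\eta=10^{-7}$, and let $(\gamma_j)_{j\in\mathbb N}$ be nonnegative numbers with $\sum_j\gamma_j\le1$. Then there is a closed convex cone $B\supset A$ with the following property. For every HAAR sequence, there is a nondecreasing surjection $J\colon\mathbb N\to\mathbb N$ such that*

$$(\forall n\in\mathbb N)\qquad J(n)\le2\ln(n+1)\qquad\text{and}\qquad\Delta_n\ge\eta\sqrt{\gamma_{J(n)}}. \tag{24}$$

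**Proof.** Take $t_0=7$ and, for $\xi\ge0$, set

$$\delta(7+\xi)=\frac1{24}\Big(e^{-\xi/2}+\sum_{j\in\mathbb N}\gamma_je^{-|\xi-j|/2}\Big).$$

Then $\ln\delta$ is $\frac12$-Lipschitz, $\int\delta\le\frac14$, and $\delta(7)\ge\frac1{24}$. Hence (16) holds. Obtain $B$ from Lemma 3.2 and put $J(n)=\lfloor t_n-7\rfloor$. By Proposition 3.4(i), $J$ is a nondecreasing surjection with the stated upper bound.

If $t_n>7$, Proposition 3.4(ii) gives $\Delta_n^2\ge\delta(t_n)/4\ge\gamma_{J(n)}/160$. If $t_n=7$, Proposition 3.4(iii) gives $\Delta_n\ge e^{-7}24^{-3/2}/56>\eta$. □

## 4. Main results

**Theorem 4.1** (upper bound). *Suppose that (9) holds, as it does for some $\kappa$ when $(A,B)$ is boundedly linearly regular. Put $N_0=16\kappa^4/\mu^2$. Then every HAAR sequence satisfies*

$$\int_{N_0}^{+\infty}\Delta^*(N)^2\,\frac{dN}{N}\le208\,\|x-c\|^2. \tag{25}$$

*In particular, $\sum_n\Delta^*(n)^2/(n+1)<+\infty$ and*

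$$(\forall N>N_0)\qquad\Delta^*(N)\le\frac{\sqrt{208}\,\|x-c\|}{\sqrt{\ln(N/N_0)}}. \tag{26}$$

**Proof.** Let $\tau\ge1$. By Corollary 2.3 and the estimate $\|P_Bz_\tau-P_AR_Bz_\tau\|=\|Fz_\tau\|\le D/\tau$,

$$\Delta^*(16\tau^4/\mu^2)\le\|P_AR_Bz_\tau-c\|+4D/\sqrt\tau.$$

By Proposition 2.4, the right-hand side has norm at most $(\sqrt{10}+4)D\le\sqrt{52}\,D$ in $L^2([\kappa,+\infty[,\,d\tau/\tau)$. The substitution $N=16\tau^4/\mu^2$ gives (25). The other claims follow because $\Delta^*$ is nonincreasing. □

**Theorem 4.2** (lower bounds). *Let $X$, $A$, and $x$ be as in (15). In each case below there is a closed convex cone $B\supset A$ for which the stated conclusion holds for every HAAR sequence.*

(i) *Given $N\in\mathbb N$:* $\ \Delta^*(N)\ge\eta/\sqrt{1+2\ln(N+1)}$.

(ii) *Given a nonincreasing positive sequence $(\varepsilon_n)$ with $\sum_n\varepsilon_n^2/(n+1)<+\infty$:* $\ \Delta_n\ge\lambda\varepsilon_n$ *for all $n$, where $\lambda>0$ depends only on $(\varepsilon_n)$.*

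(iii) *Given a positive sequence $\varepsilon_n\to0$:* $\ \limsup_n\Delta_n/\varepsilon_n=+\infty$.

**Proof.** We apply Corollary 3.5 three times. Put $m(\xi)=\lceil e^{\xi/2}\rceil-1$, so that (24) gives $n\ge m(J(n))$.

(i): Let $L=1+\lfloor2\ln(N+1)\rfloor$. Take $\gamma_j=1/L$ for $j<L$, and $\gamma_j=0$ otherwise.

(ii): The function $\xi\mapsto\varepsilon_{m(\xi)}^2$ is nonincreasing on $\mathbb R_+$, with integral $2\sum_{n\ge1}\varepsilon_n^2\ln(1+1/n)<+\infty$. Hence $M=\sum_j\varepsilon_{m(j)}^2$ is finite. Take $\gamma_j=\varepsilon_{m(j)}^2/M$. Then

$$\Delta_n\ge\eta M^{-1/2}\varepsilon_{m(J(n))}\ge\eta M^{-1/2}\varepsilon_n.$$

(iii): Replacing $\varepsilon_n$ by $\sup_{l\ge n}\varepsilon_l$, we may assume that the sequence is nonincreasing. Choose $j_1<j_2<\cdots$ with $\varepsilon_{m(j_i)}^2\le4^{-i}$. Take $\gamma_{j_i}=2^{-i}$, and $\gamma_j=0$ otherwise. For each $i$ there is $n_i$ with $J(n_i)=j_i$, and then $\Delta_{n_i}^2\ge\eta^22^i\varepsilon_{n_i}^2$. □

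The cone in (i) must depend on $N$, since (25) implies $\Delta^*(N)=o(1/\sqrt{\ln N})$ for each fixed problem. For a fixed problem, the exact statement is as follows.

**Corollary 4.3.** *For a nonincreasing positive sequence $(\varepsilon_n)_{n\in\mathbb N}$, the following are equivalent.*

(i) *For some boundedly linearly regular pair in some Hilbert space, some HAAR sequence satisfies $\Delta_n\ge\varepsilon_n$ for all $n$.*

(ii) $\sum_n\varepsilon_n^2/(n+1)<+\infty$.

(iii) *There are a closed convex cone $B\subset\mathbb R^3$, a ray $A\subset B$, and $x\in\mathbb R^3$ such that every HAAR sequence satisfies $\Delta_n\ge\varepsilon_n$ for all $n$.*

**Proof.** If (i) holds, then $\Delta^*(n)\ge\varepsilon_n$, so Theorem 4.1 gives (ii). For cones, HAAR is positively homogeneous in $x$. Hence (ii) implies (iii), by Theorem 4.2(ii) with $x$ replaced by $x/\lambda$. Clearly (iii) implies (i). □

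Logarithmic convergence also occurs for a standard cone of conic optimization.

**Example 4.4** (exponential cone). Let $A$ and $x$ be as in (15), and let

$$B=\operatorname{cl}\big\{(\xi_1,\xi_2,\xi_3)\mid\xi_2>0,\ \xi_2e^{\xi_1/\xi_2}\le\xi_3\big\}.$$

The ray $A$ is the nonexposed face of $B$ discussed in [9]. Every HAAR sequence satisfies

$$\tfrac14\le\liminf_n\Delta_n\ln n\le\limsup_n\Delta_n\ln n\le7. \tag{27}$$

**Proof.** For $t>1$, define $\ell>1$ by $\ell-\ln\ell=t$, and put $\delta=1/(\ell(\ell-1))$. Then $\delta\sim t^{-2}$ and $\dot\delta/\delta\to0$, so $\delta$ is a profile on $[t_0,+\infty[$ for $t_0$ large. We find $\theta=1/\ell$ and $\sigma=1/(\ell-1)$, whence

$$w=(\ell e^{-\ell},\,e^{-\ell},\,1)\in B\qquad\text{and}\qquad(\ell-1)\nu=(1,\,1-\ell,\,-e^{-\ell}).$$

If $\xi\in B$ and $\xi_2>0$, then $e^{-\ell}\xi_3\ge\xi_2e^{\xi_1/\xi_2-\ell}\ge\xi_1+(1-\ell)\xi_2$. Hence $\nu\in B^\ominus$, and $B$ has profile $\delta$. Now apply Proposition 3.4(i), (ii), and (iv). □

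Three is the smallest dimension in which these phenomena occur.

**Proposition 4.5.** *Suppose that $\dim X\le2$ and that (9) holds. Then $\Delta^*(N)=O(N^{-1/2})$.*

**Proof.** Assume that $c=0$, and put $b_n=P_By_n$, $k_n=y_n-b_n$, and $a_n=P_AR_By_n$. By Fact 2.1, $\|y_n\|\le D$, so these vectors also have norm at most $D$. Since $f_n=b_n-a_n$, (9) gives $d_C(b_n)\le(1+\kappa)\|f_n\|$. If $C=\{0\}$, then $\sum_n\Delta_n^2<+\infty$ and we are done.

Otherwise, the convex cone generated by $B-A$ contains a line. As $\dim X\le2$, it is generated by finitely many vectors $b-a$ with $b\in B$ and $a\in A$, and its polar is $K$. For each such generator, the inclusions $k_n\in N_B(b_n)$ and $f_n-k_n\in N_A(a_n)$ give

$$\langle k_n\mid b-a\rangle\le\langle k_n\mid f_n\rangle+\langle f_n\mid a_n-a\rangle=O(\|f_n\|).$$

By Hoffman's bound [8], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $d_K(k_n)=O(\|f_n\|)$, and

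$$r_\infty-r_n\le d_{C+K}(y_n)=O(\|f_n\|).$$

We conclude as in [11, Theorem 4.8]. By Fact 2.1(iii), the numbers $\Gamma_n=r_\infty^2-r_n^2$ satisfy $\Gamma_{n+1}\le\Gamma_n-\zeta\Gamma_n^2$ for some $\zeta>0$. Thus $\Gamma_n=O(1/n)$. Facts 1.1 and 2.1(ii) give $\Delta_n^2\le\|y_n-P_{C+K}x\|^2\le\Gamma_n$. □

**Remark 4.6.** Three natural modifications of the method do not remove the slow convergence.

(i) *Storing halfspaces.* In (3), replace $H(x,y_n)\cap H_n$ by any closed convex set $S_n$ such that
$$\textstyle\bigcap_{j\le n}H_j\subset S_n\subset H(x,y_n)\cap H_n.$$
The proof of Fact 2.1 is unchanged. Since $f_n\to0$, demiclosedness of $F$ places every weak cluster point of $(y_n)$ in $\operatorname{Fix}T$. Then $r_n\le r_\infty$ gives $y_n\to P_{\operatorname{Fix}T}x$. Nothing else about the iteration was used above. All our bounds therefore remain valid, even when every halfspace is kept.

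(ii) *Exchanging the sets.* In the setting of Proposition 3.4, let $S$ be the reflector with respect to the line $\mathbb Ru$. It agrees with $R_A$ on $\{y\mid\langle y\mid u\rangle\ge0\}$. By (22), $\frac12(R_BR_A+I)Sy_n=STy_n$. So $(Sy_n)$ is the HAAR sequence for the pair $(B,A)$ and the point $Sx$, and its shadows are $\langle y_n\mid u\rangle u$. The first shadow is the exact solution $0$. Yet the later ones obey Proposition 3.4(ii), and hence (27) for the exponential cone.

(iii) *Using Halpern's anchoring.* In Example 4.4, let $\hat y_0=x$ and $\hat y_{n+1}=(x+(n+1)T\hat y_n)/(n+2)$. Then
$$(n+2)\|\hat y_{n+1}-z_{n+2}\|\le(n+1)\big(\|\hat y_n-z_{n+1}\|+\|z_{n+1}-z_{n+2}\|\big),$$
so that
$$(n+1)\|\hat y_n-z_{n+1}\|\le\int_1^{n+1}\tau\,\Big\|\frac{dz_\tau}{d\tau}\Big\|\,d\tau.$$
In (20), the quantities $\alpha$, $\beta$, $\theta$, $\sigma$, and $s$ are smooth functions of $1/\ell$ near $0$, with $s\sim1/t$. Hence $\|\dot z\|=O(t^{-2})$ and $d(\ln\tau)/dt\to1$. The integral is therefore $O(n/\ln^2n)$, while $\|P_Bz_\tau\|\sim1/\ln\tau$. Consequently,
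$$\|P_B\hat y_n-c\|\sim1/\ln n.$$
Thus the polynomial rates of [1] do not extend to the shadows of the operator $T$.
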